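\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rseq}{\mathcal{R}^{\mathrm{seq}}_n}
\newcommand{\Sseq}{\mathcal{S}^{\mathrm{seq}}_n}
\newcommand{\Rfix}{\mathcal{R}^{\mathrm{fix}}_n}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title[Optimal sampling times for the Hurst parameter]
{Optimal sampling times for the Hurst parameter in additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fractional Brownian motion with unknown Hurst index $H$ and scale $\sigma$
is measured $n$ times on $[0,1]$, with Gaussian errors of size $\tau_n$. We
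determine the minimax rates when each sampling time may depend on the previous
measurements. If $\tau_n\geq n^{-H}$, no design improves on the rate
$(n/\tau_n^2)^{-1/(4H+2)}$ of the regular grid. If $\tau_n=o(n^{-H})$, the rate
$n^{-1/2}$ of the grid can be beaten: the minimax mean squared error for $H$ is
asymptotic to $2/(n\log^2(n\tau_n^{1/H}))$. We also find the exact constant for
$\sigma$. Two stages of sampling are always enough, but one stage may not be.
When $\tau_n=n^{-\beta}$ and $\beta$ lies inside the range of $H$, the
normalised risk of the best design fixed in advance is asymptotic to
$\log\log n$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting}

Let $W^H$ be a fractional Brownian motion with Hurst index $0<H<1$, that is,
a continuous centred Gaussian process with $W^H_0=0$ and
$\E[(W^H_t-W^H_s)^2]=|t-s|^{2H}$. We wish to estimate $H$ and $\sigma>0$ from
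\begin{equation}\label{eq:model}
X_i=\sigma W^H_{t_i}+\tau_n\varepsilon_i,\qquad 1\leq i\leq n.
\end{equation}
Here $t_i\in[0,1]$, the noise level $\tau_n$ is known, and $(\varepsilon_i)$ is
a standard Gaussian white noise independent of $W^H$.

On the grid $t_i=i/n$, Szymanski \cite{Szy22} identified two regimes. When
$\tau_n$ exceeds the size $n^{-H}$ of an increment, the optimal rate for $H$ is
$(n/\tau_n^2)^{-1/(4H+2)}$. Below this threshold it is $n^{-1/2}$, however
small $\tau_n$ may be, so that a more accurate instrument brings nothing.

We ask whether these rates belong to the model or only to the grid.
\emph{What is the best use of $n$ measurements of accuracy $\tau_n$, if the
times $t_i$ are ours to choose?} The threshold between the regimes depends on
the unknown $H$, so we must also ask whether the times can be chosen in
advance. We call a design \emph{sequential} if $t_i$ may depend on
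$X_1,\dots,X_{i-1}$, and \emph{fixed} otherwise.

\subsection{Main results and organization of the paper}

Set
\begin{equation}\label{eq:NL}
N=N_n(H)=\min\big\{n,\,(n/\tau_n^2)^{1/(2H+1)}\big\},\qquad
L=L_n(H)=\log_+\frac{1}{n\tau_n^{1/H}}.
\end{equation}
The rate of the grid is $N^{-1/2}$ for $H$ and $N^{-1/2}\log n$ for $\sigma$.
The number $L$ measures the range of time scales that are finer than $1/n$ and
on which the signal still dominates the noise. It is positive exactly when
$\tau_n<n^{-H}$, and then $N=n$.

In Section \ref{sec:seq} we show that the minimax rates for $H$ and
$\log\sigma$, over all sequential designs and all estimators, are
\begin{equation}\label{eq:rates}
v_n(H)=\frac{1}{\sqrt N\,(1+L)}\qquad\text{and}\qquad
w_n(H)=\frac{\log N+L/2}{\sqrt N\,(1+L)}.
\end{equation}
In particular, for noise of order one, the rate $n^{-1/(4H+2)}$ cannot be
improved by repeating measurements, by clustering them, or by returning to the
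parts of the path that look roughest. When $L\to\infty$, the minimax mean
squared errors are asymptotic to $2v_n^2$ and $2w_n^2$. For $\tau_n=n^{-\beta}$
with $\beta>H$, the optimal root mean squared errors are therefore
\[
\frac{\sqrt2\,H}{\beta-H}\cdot\frac1{\sqrt n\,\log n}\quad\text{for }H,
\qquad\qquad
\frac{\beta+H}{\beta-H}\cdot\frac1{\sqrt{2n}}\quad\text{for }\log\sigma.
\]
Both gain a factor of order $\log n$ over the grid. All these bounds are
attained by designs with two stages.

Section \ref{sec:fix} gives the price of using a single stage. Let $H$ range
over $[H_-,H_+]$ and put
\begin{equation}\label{eq:rho}
\rho_n=\frac{1+L_n(H_-)}{1+L_n(H_+)}.
\end{equation}
Over fixed designs, the minimax value of $v_n(H)^{-2}\E[(\widehat H-H)^2]$ is of
order $1+\log\rho_n$, and it is asymptotic to $\log\rho_n$ if
$\rho_n\to\infty$. For $\tau_n=n^{-\beta}$ it stays bounded unless
$H_-<\beta\leq H_+$, in which case it is asymptotic to $\log\log n$. This loss
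comes from the values of $H$ just below $\beta$.

The proofs occupy Sections \ref{sec:upper} to \ref{sec:fixlower}. When $L$ stays
bounded we obtain the optimal rate, but we do not identify the optimal constant.

\subsection{Relation to other works}

The rate $n^{-1/(4H+2)}$ was discovered by Gloter and Hoffmann \cite{GH07} for
$H>1/2$, and \cite{Szy22} treats every $H$. Brouste and Fukasawa \cite{BF18}
proved local asymptotic normality without noise. Szymanski and Takabatake
\cite{ST23} proved it for dominant noise and constructed efficient estimators.
See also \cite{CHL24} for rough volatility. These results concern the regular
grid, and their lower bounds do not cover other designs. Under a sequential
design the observations are in general neither stationary nor Gaussian.

In geostatistics, adding close pairs of points to a lattice is a familiar way
to improve covariance estimation \cite{Ste99,ZS05,DL06}. Bachoc \cite{Bac14}
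studied the effect for randomly perturbed grids on an increasing domain, where
the variance changes but the rate does not. The preprint \cite{Uni26} develops
efficiency bounds for Gaussian fields under infill asymptotics, including
measurement error and some bounds that are uniform in the design. Our designs
are of the close-pair type. To our knowledge, the minimax theory over sequential
designs, its exact constants and the $\log\log n$ gap are new.

Our lower bounds use the ridge leverage function of Avron et al.\ \cite{AKM17}.
Its integral is the effective dimension, for which bounds uniform in the design
are known \cite{JAT26}. For a pure scale parameter, a quantity close to the
bound of our Lemma \ref{lem:fisher} appears in Wang's analysis of Bayesian
optimisation \cite{Wan26}. To reach the exact constants we prove a commutator
estimate that is uniform over all designs, using the Cauchy integral argument of
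Coifman, Rochberg and Weiss \cite{CRW76}. The estimators are built from the
generalised quadratic variations of Istas and Lang \cite{IL97}. The random
rounding that decouples them from the pilot estimator is taken from
\cite{Szy22}.

\section{Sequential designs}\label{sec:seq}

\subsection{Construction of the model}

The parameter $\theta=(H,\sigma)$ lies in a rectangle
$\Theta=[H_-,H_+]\times[\sigma_-,\sigma_+]\subset(0,1)\times(0,\infty)$ with
non-empty interior. We assume throughout that
\[
e^{-n}\leq\tau_n\leq1,
\]
and we often write $\tau$ for $\tau_n$. Let $U$ be uniform on $[0,1]$ and
independent of $(W^H,\varepsilon)$. A sequential design is a family of
measurable maps $t_i=t_i(U,X_1,\dots,X_{i-1})$ with values in $[0,1]$. Times may
be repeated. An estimator is a measurable function of $(U,X_1,\dots,X_n)$. We
define
\begin{align*}
\Rseq&=\inf\,\sup_{\theta\in\Theta}v_n(H)^{-2}\,
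\E_\theta[(\widehat H-H)^2],\\
\Sseq&=\inf\,\sup_{\theta\in\Theta}w_n(H)^{-2}\,
\E_\theta[(\log\widehat\sigma-\log\sigma)^2],
\end{align*}
where each infimum is over sequential designs and estimators.

The letters $c,C$ denote positive constants that depend only on $\Theta$, with
any further dependence shown by a subscript. We write $\|\cdot\|_p$ for the norm
of $L^p(\PP_\theta)$. From \eqref{eq:NL} we have $n^{1/3}\leq N\leq n$,
$L\leq Cn$ and $\log(1/\tau)\leq L+\log n$. For $H,H'\in[H_-,H_+]$ it follows that
\begin{equation}\label{eq:lip}
\begin{aligned}
|\log N_n(H')-\log N_n(H)|&\leq C\log n\,|H'-H|,\\
|L_n(H')-L_n(H)|&\leq C\,(L_n(H)+\log n)\,|H'-H|.
\end{aligned}
\end{equation}

\subsection{Construction of the estimator}\label{sec:constr}

The first stage is a regular grid. The next statement is essentially known
\cite{GH07,Szy22,CHL24}. We prove it in Section \ref{sec:pilot} because we need
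moment bounds that are uniform in $\tau$.

\begin{proposition}\label{prop:pilot}
On the grid $t_i=i/n$ there is an estimator
$(\widetilde H,\widetilde\sigma)\in\Theta$ such that, for $n$ large, all
$0<\tau\leq1$, all $\theta\in\Theta$ and all $p\geq2$,
\[
\|\widetilde H-H\|_p\leq C_pN^{-1/2},\qquad
\|\log\widetilde\sigma-\log\sigma\|_p\leq C_pN^{-1/2}\log n.
\]
\end{proposition}

Fix $0<\eta<1/4$. From now on the \emph{pilot}
$(\widetilde H,\widetilde\sigma)$ is this estimator, computed on a grid of
$n'=\lfloor\eta n\rfloor$ points. Since $N_{n'}\geq(n'/n)N_n$, it satisfies the
same bounds with constants $C_{p,\eta}$.

The second stage is described by an integer $m$ and by \emph{depths}
$0<y_1<\dots<y_K$. It consists of the $m(K+1)+1$ times
\begin{equation}\label{eq:design}
\frac im\quad(0\leq i\leq m),\qquad\qquad
\frac{i+u_k}{m}\quad(0\leq i<m,\ 1\leq k\leq K),
\end{equation}
where $u_k=e^{-y_k}$. Writing $X(t)$ for the measurement made at time $t$ during
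this stage, we set
\begin{align*}
Z_{i,k}&=X\Big(\frac{i+u_k}m\Big)-(1-u_k)X\Big(\frac im\Big)
-u_kX\Big(\frac{i+1}m\Big),\\
Q_k&=\frac1m\sum_{i=0}^{m-1}Z_{i,k}^2-\tau^2\big(1+(1-u_k)^2+u_k^2\big).
\end{align*}
The mean of $Q_k$ is $V_k=\sigma^2(u_k/m)^{2H}\kappa_H(u_k)$, where
\begin{equation}\label{eq:kappa}
\kappa_H(u)=u^{-2H}\Var(W_u^H-uW_1^H)
=1-u+u^{1-2H}\big((1-u)^{2H}-(1-u)\big).
\end{equation}
This leads to the linear regression
\begin{equation}\label{eq:reg}
Y_k:=\frac12\log\frac{|Q_k|}{\kappa_{\widetilde H}(u_k)}
=\log\sigma-Hx_k+\zeta_k,\qquad x_k=\log m+y_k.
\end{equation}
The errors $\zeta_k$ defined by \eqref{eq:reg} behave like uncorrelated
variables of variance $1/(2m)$, provided the depths are well separated and stay
below $L$.

\begin{proposition}\label{prop:reg}
Given $\eta$ and $K$, there is $g>0$ such that the following holds for $n$
large, all $\theta\in\Theta$ and all $\sqrt n\leq m\leq n$. Suppose that the depths
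are deterministic and that each term of the sequence
$0,y_1,\dots,y_K,L_n(H)$ exceeds the previous one by at least $g$. Then there is
an event $G$ with $\PP_\theta(G^c)\leq n^{-7}$ such that, for all $\alpha\in\R^K$,
\[
\Big\|\mathbf 1_G\sum_k\alpha_k\zeta_k\Big\|_2\leq
\frac{(1+\eta)|\alpha|}{\sqrt{2m}},\qquad
\Big\|\mathbf 1_G\sum_k\alpha_k\zeta_k\Big\|_4\leq\frac{C|\alpha|}{\sqrt m}.
\]
\end{proposition}

We use the pilot to estimate $L$ from below. Put $q=1+\eta$ and
\begin{equation}\label{eq:j}
z(H)=\log_q\big(1+L_n(H)\big),\qquad
\widehat\jmath=\lfloor z(\widetilde H)+U\rfloor-3.
\end{equation}
Let $j_0$ be a large integer, depending only on $\eta$ and $\Theta$. If
$\widehat\jmath<j_0$, we return the pilot. Otherwise we set
\[
\ell=q^{\widehat\jmath},\qquad M=\lceil1/\eta\rceil,\qquad
m=\Big\lfloor\frac{n-n'-1}{M+2}\Big\rfloor,
\]
and, for a proportion $\gamma\in(0,1)$, we sample \eqref{eq:design} with two
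groups of depths:
\[
\frac{k\eta\ell}M\quad\big(1\leq k\leq\lceil(1-\gamma)M\rceil\big),
\qquad\qquad
\ell-\frac{k\eta\ell}M\quad\big(1\leq k\leq\lceil\gamma M\rceil\big).
\]
There are at most $M+1$ depths, so at most $n$ measurements are used in all. Let
$(\bar x_0,\bar Y_0)$ and $(\bar x_1,\bar Y_1)$ be the means of $(x_k,Y_k)$ over
the two groups. We define $\widehat H$ and $\log\widehat\sigma$ as the
projections of
\begin{equation}\label{eq:est}
\frac{\bar Y_0-\bar Y_1}{\bar x_1-\bar x_0}\qquad\text{and}\qquad
\frac{\bar x_1\bar Y_0-\bar x_0\bar Y_1}{\bar x_1-\bar x_0}
\end{equation}
onto $[H_-,H_+]$ and $[\log\sigma_-,\log\sigma_+]$. To estimate $H$ we take
$\gamma=1/2$. To estimate $\sigma$ we take
\[
\gamma=\frac{x_-}{x_-+x_+},\qquad x_-=\log n+\eta\ell,\qquad x_+=\log n+\ell,
\]
which is the classical allocation for extrapolating a line \cite{HL64}.

\begin{theorem}\label{thm:sequpper}
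For $n$ large and all $\theta\in\Theta$, both
\[
v_n(H)^{-2}\,\E_\theta[(\widehat H-H)^2]\qquad\text{and}\qquad
w_n(H)^{-2}\,\E_\theta[(\log\widehat\sigma-\log\sigma)^2]
\]
are at most $2+C\eta+C_\eta/(1+L)$.
\end{theorem}

\subsection{Optimality}\label{sec:opt}

Recall the spectral representation
\[
\Cov(\sigma W^H_t,\sigma W^H_{t'})=\int_\R(e^{\ii t\lambda}-1)
(e^{-\ii t'\lambda}-1)f_\theta(\lambda)\,d\lambda,\qquad
f_\theta(\lambda)=\frac{\sigma^2c_H}{|\lambda|^{1+2H}},
\]
where $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$. For a frequency $R\geq1$, consider
the curve through $\theta$ along which $f_\theta(R)$ is constant:
\begin{equation}\label{eq:curve}
\theta(s)=\big(H+s,\ \sigma R^s\sqrt{c_H/c_{H+s}}\big),\qquad
f_{\theta(s)}(\lambda)=(R/|\lambda|)^{2s}f_\theta(\lambda).
\end{equation}
Let $I(\theta,R)$ be the Fisher information about $s$, at $s=0$, carried by
$(U,X_1,\dots,X_n)$. The following bound is the central result of the paper.

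\begin{theorem}\label{thm:info}
For every sequential design, every $\theta\in\Theta$ and every $R$ such that
$|\log R-\log N-L/2|\leq1$,
\[
I(\theta,R)\leq\tfrac12\,N\,(L+C)^2.
\]
\end{theorem}

We combine it with the van Trees inequality \cite{GL95}. With the prior
$h^{-1}\cos^2(\pi s/2h)$ on $[-h,h]$, it states that for an increasing $C^1$
function $\psi$ and any estimator $\widehat\psi$,
\begin{equation}\label{eq:vt}
\sup_{|s|\leq h}\E_{\theta(s)}[(\widehat\psi-\psi(s))^2]\geq
\frac{\inf_{|s|\leq h}\psi'(s)^2}{\sup_{|s|\leq h}I(\theta(s),R)+\pi^2/h^2}.
\end{equation}
The smoothness of the likelihood that this requires is checked in
Section \ref{sec:fisher}.

\begin{theorem}\label{thm:seqlower}
For $n$ large, $\Rseq$ and $\Sseq$ lie in $[c,C]$. If $n^{H_+}\tau_n\to0$, then
\[
\Rseq\to2\qquad\text{and}\qquad\Sseq\to2.
\]
The lower bounds are local. If the suprema are restricted to any neighbourhood
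of an interior point $(H_0,\sigma_0)$ of $\Theta$, the lower limits of the two
risks are at least $c$, and at least $2$ when $n^{H_0}\tau_n\to0$.
\end{theorem}

\begin{proof}
The condition $n^{H_+}\tau_n\to0$ means that $L\to\infty$ uniformly on $\Theta$.
The upper bounds thus follow from Theorem \ref{thm:sequpper}, as $\eta$ is
arbitrary.

For the lower bounds, let $N_0,L_0$ be the values of $N,L$ at $H_0$. Take the
curve \eqref{eq:curve} through $(H_0,\sigma_0)$ with $R=N_0e^{L_0/2}$, and put
\begin{equation}\label{eq:h}
h=n^{-1/10}/(1+L_0).
\end{equation}
Since $h\log R\to0$, the arc $|s|\leq h$ shrinks to $(H_0,\sigma_0)$. By
\eqref{eq:lip}, $N=N_0(1+o(1))$ and $L=L_0+o(1)$ on this arc, so
Theorem \ref{thm:info} applies at each of its points. Moreover
$h^{-2}=o(N_0(1+L_0)^2)$ because $N_0\geq n^{1/3}$. The denominator in
\eqref{eq:vt} is therefore at most $(\frac12+o(1))N_0(L_0+C)^2$. We have
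$\psi'=1$ for the parameter $H$, and $\psi'=\log R+O(1)$ for the parameter
$\log\sigma$. In both cases the normalised risk is at least
$(2-o(1))(1+L_0)^2/(L_0+C)^2$.
\end{proof}

\section{Fixed designs}\label{sec:fix}

\subsection{Presentation of the model}

The times $t_i$ now depend on $U$ only. We define $\Rfix$ like $\Rseq$, with the
infimum restricted to such designs. A close pair of depth $y$ carries
information of order $y^2$ if $y<L$, and it is lost in the noise if $y$ is much
larger than $L$. A fixed design must therefore share its points among all the
orders of magnitude that $L$ can take. There are about $\log\rho_n$ of them,
with $\rho_n$ as in \eqref{eq:rho}. The next two theorems make this count exact.

\subsection{Construction of the estimator}

We keep $\eta$, $q$, the pilot and $\widehat\jmath$ from
Section \ref{sec:constr}. Choose $K=K(\eta)$ such that
\begin{equation}\label{eq:S}
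S:=\sum_{k=1}^Kq^{-2k}-\frac1K\Big(\sum_{k=1}^Kq^{-k}\Big)^2
\geq\frac{1-\eta}{q^2-1}.
\end{equation}
This is possible because $S\to1/(q^2-1)$ as $K\to\infty$. Besides the grid of
the pilot, we sample \eqref{eq:design} with all the depths $q^k$, where $k$ is an
integer in $[z(H_+)-5-K,\,z(H_-)]$. Their number $K^*$ is at most
$\log_q\rho_n+K+6$, and we take $m=\lfloor(n-n'-1)/(K^*+1)\rfloor$. This design
is deterministic.

Again $j_0$ is a large integer, and we return the pilot if
$\widehat\jmath<j_0$. Otherwise we fit \eqref{eq:reg} by least squares, using
only the $K$ depths $q^{\widehat\jmath-K},\dots,q^{\widehat\jmath-1}$. Let
$\widehat H^{\mathrm{fix}}$ be the resulting estimate of $H$, projected onto
$[H_-,H_+]$.

\begin{theorem}\label{thm:fixupper}
For $n$ large and all $\theta\in\Theta$,
\[
v_n(H)^{-2}\,\E_\theta[(\widehat H^{\mathrm{fix}}-H)^2]
\leq(1+C\eta)\log\rho_n+C_\eta.
\]
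\end{theorem}

\subsection{Optimality}

\begin{theorem}\label{thm:fixlower}
For $0<\eta<1/4$ and $n$ large, $\Rfix\geq(1-2\eta)\log\rho_n-C_\eta$.
\end{theorem}

Since also $\Rfix\geq\Rseq\geq c$, these theorems show that $\Rfix$ is of order
$1+\log\rho_n$, and that $\Rfix\sim\log\rho_n$ if $\rho_n\to\infty$. For
$\tau_n=n^{-\beta}$ with $H_-<\beta\leq H_+$ we have
$\rho_n=1+(\beta/H_--1)\log n$, so that
\[
\Rfix\sim\log\log n\qquad\text{whereas}\qquad\Rseq\leq C.
\]

\section{Proof of Theorems \ref{thm:sequpper} and \ref{thm:fixupper}}
\label{sec:upper}

\subsection{Outline of the proof}

We first replace $\widehat\jmath$ by a deterministic index and then apply
Proposition \ref{prop:reg}. The two propositions are proved at the end of the
section.

Fix $\theta$ and one of the three procedures. Let $T_j$ be the error, divided by
$v_n(H)$ or $w_n(H)$ as appropriate, that the procedure makes when it is run
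with $j$ in place of $\widehat\jmath$ and with the same $(W^H,\varepsilon)$. The
actual normalised error is $T_{\widehat\jmath}$. The variables $T_j$ and
$\widetilde H$ are independent of $U$. Because of the projections,
$|T_j|\leq Cn^{3/2}$. Put
\[
\mathcal J=\mathbb Z\cap[z(H)-5,\,z(H)-1].
\]

\begin{lemma}\label{lem:select}
If $\|T_j\|_4\leq C_\eta\log n$ for $j\in\mathcal J$, then, uniformly in $\theta$,
\[
\E_\theta[T_{\widehat\jmath}^2]\leq\max_{j\in\mathcal J}\E_\theta[T_j^2]+o(1).
\]
\end{lemma}

\begin{proof}
Let $\Delta=|z(\widetilde H)-z(H)|$. By \eqref{eq:lip}, $z$ is Lipschitz with
constant $C_\eta\log n$, so $\|\Delta\|_p\leq C_{p,\eta}n^{-1/6}\log n$ for all
$p$. The index $j^*=\lfloor z(H)+U\rfloor-3$ lies in $\mathcal J$ and is
independent of the $T_j$. Integrating over $U$ gives
$\PP(\widehat\jmath\neq j^*)\leq\E[\Delta]$. Also
$\PP(\widehat\jmath\notin\mathcal J)\leq\PP(\Delta>1)=O(n^{-4})$. It remains to
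write
\[
\E[T_{\widehat\jmath}^2]\leq\E[T_{j^*}^2]
+\sum_{j\in\mathcal J}\|T_j\|_4^2\,\PP(\widehat\jmath\neq j^*)^{1/2}
+Cn^3\,\PP(\widehat\jmath\notin\mathcal J).\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

Let $j\in\mathcal J$ and $\ell=q^j$, so that
$q^{-5}(1+L)\leq\ell\leq q^{-1}(1+L)$. If $j<j_0$, then $L\leq C_\eta$ and
Proposition \ref{prop:pilot} gives $\|T_j\|_4\leq C_\eta$. This suffices for both
theorems.

Suppose that $j\geq j_0$. For $j_0$ large we have $L\geq1/\eta$, hence
$\ell\leq L$. The gaps in Proposition \ref{prop:reg} are then at least
$\eta\ell/M$ for the two-stage design and at least $\eta q^{-K}\ell$ for the
fixed one. Both exceed $g$ if $j_0$ is large. Moreover $m\geq\sqrt n$, since
$K^*\leq C_\eta\log n$. Before projection, each error has the form
$\sum_k\alpha_k\zeta_k$. The event $G^c$ contributes $o(1)$ to the second and
fourth moments of $T_j$. We only have to compute $|\alpha|^2/(2m)$.

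For the two-stage design we have $mM\geq(1-C\eta)n$,
$\bar x_1-\bar x_0\geq(1-2\eta)\ell$, $0\leq\bar x_0\leq x_-$ and
$0\leq\bar x_1\leq x_+$. For the first estimator in \eqref{eq:est} this gives
\[
\frac{|\alpha|^2}{2m}\leq\frac{4}{2mM(1-2\eta)^2\ell^2}
\leq(2+C\eta)\,v_n(H)^2.
\]
For the second one, $x_+^2/(1-\gamma)+x_-^2/\gamma=(x_-+x_+)^2$ and
$x_-+x_+\leq q(2\log n+L)$, so
\[
\frac{|\alpha|^2}{2m}\leq\frac{(x_-+x_+)^2}{2mM(1-2\eta)^2\ell^2}
\leq(2+C\eta)\,w_n(H)^2.
\]
For the fixed design, the least squares weights satisfy
$|\alpha|^2=1/(\ell^2S)$. By \eqref{eq:S},
\[
v_n(H)^{-2}\,\frac{|\alpha|^2}{2m}\leq(1+C\eta)\,\frac{q^2-1}2\,(K^*+1)
\leq(1+C\eta)\log\rho_n+C_\eta,
\]
because $(q^2-1)/(2\log q)\leq1+C\eta$. In all three cases the $L^4$ bound of
Proposition \ref{prop:reg} gives the hypothesis of Lemma \ref{lem:select}, and
the theorems follow.\qed

\subsection{Proof of Proposition \ref{prop:pilot}}\label{sec:pilot}

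We use two standard facts. First, if $(Z_i,Z_i')$ is a centred stationary
Gaussian sequence, then
\begin{equation}\label{eq:wick}
\Cov\Big(\frac1m\sum_{i=0}^{m-1}Z_i^2,\ \frac1m\sum_{i=0}^{m-1}(Z_i')^2\Big)
=\frac2m\sum_{|i|<m}\Big(1-\frac{|i|}m\Big)\Cov(Z_0,Z_i')^2,
\end{equation}
and the $L^p$ norm of a centred Gaussian quadratic form is at most $p-1$ times
its $L^2$ norm. Second, let $\nu,\nu'$ be finitely supported signed measures on
$[0,1]$ that annihilate affine functions. The function
$A_\nu(t)=\int(t-s)_+\,\nu(ds)$ vanishes outside $[0,1]$ and $A_\nu''=\nu$.
Integrating the kernel $-\frac12|i+t-s|^{2H}$ by parts twice in each variable
gives, for $|i|\geq2$,
\begin{equation}\label{eq:decay}
\Big|\Cov\Big(\int W^H_s\,\nu(ds),\int W^H_{i+t}\,\nu'(dt)\Big)\Big|
\leq\frac C{i^2}\int|A_\nu|\int|A_{\nu'}|.
\end{equation}

For $1\leq k\leq n/6$, $r\in\{1,2\}$ and $0\leq i<\lfloor n/(6k)\rfloor$, define
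the pre-averaged second differences
\[
D_i^{k,r}=\frac1k\sum_{l=0}^{k-1}
\big(X_{b+rl}-2X_{b+r(l+k)}+X_{b+r(l+2k)}\big),\qquad b=6ki+1.
\]
Their noise parts are independent as $i$ varies, with variance $6\tau^2/k$. By
self-similarity, their signal parts have variance
$V_{k,r}=\sigma^2(rk/n)^{2H}\bar\kappa_H(k)$, where
\[
\bar\kappa_H(k)=c_H\int_\R|1-e^{\ii\lambda}|^4\,
\Big|\frac1k\sum_{l=0}^{k-1}e^{\ii l\lambda/k}\Big|^2
\frac{d\lambda}{|\lambda|^{1+2H}}.
\]
The inner average has modulus at most $1$, and at least $\cos1$ when
$|\lambda|\leq1$. Hence $c\leq\bar\kappa_H(k)\leq C$ and
$|\partial_H\bar\kappa_H(k)|\leq C$. Let $Q_{k,r}$ be the average over $i$ of
$(D_i^{k,r})^2-6\tau^2/k$, and let $\delta_k=\max_r|Q_{k,r}/V_{k,r}-1|$. By
\eqref{eq:wick} and \eqref{eq:decay},
\[
\|\delta_k\|_p\leq C_p\sqrt{k/n}\,\big(1+\tau^2n^{2H}k^{-1-2H}\big).
\]
The last factor is bounded if $k\geq n/(2N)$, because $N^{1+2H}\leq n/\tau^2$.

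Define $4^{\widetilde H_k}$ as the projection of $Q_{k,2}/Q_{k,1}$ onto
$[4^{H_-},4^{H_+}]$, and $\widetilde\sigma_k^2$ as the projection of
$Q_{k,1}(n/k)^{2\widetilde H_k}/\bar\kappa_{\widetilde H_k}(k)$ onto
$[\sigma_-^2,\sigma_+^2]$. Then
\[
|\widetilde H_k-H|\leq C\delta_k,\qquad
|\log\widetilde\sigma_k-\log\sigma|\leq C\delta_k\log n.
\]
Indeed, this follows by taking logarithms if $\delta_k\leq1/2$, and from the
projections otherwise.

The choice $k_0=\lceil n^{2/3}\rceil\geq n/N$ gives
$\|\widetilde H_{k_0}-H\|_p\leq C_pn^{-1/6}$. Let $k(H)$ be the least power of
$2$ that is at least $n/N_n(H)$, and put $\widetilde k=k(\widetilde H_{k_0})$. By
\eqref{eq:lip}, $\widetilde k/k(H)\in\{\frac12,1,2\}$ outside an event whose
probability is smaller than any power of $1/n$. Summing the bounds for these
three values shows that
$(\widetilde H_{\widetilde k},\widetilde\sigma_{\widetilde k})$ has the required
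properties.\qed

\subsection{Proof of Proposition \ref{prop:reg}}

We write $\epsilon(g)$ for quantities that depend only on $g$ and $\Theta$ and
tend to $0$ as $g\to\infty$. Since $u_k\leq e^{-g}$, formula \eqref{eq:kappa}
shows that, for all $H'\in[H_-,H_+]$,
\begin{equation}\label{eq:kappa2}
|\kappa_{H'}(u_k)-1|+|\partial_{H'}\kappa_{H'}(u_k)|\leq\epsilon(g).
\end{equation}
We claim that
\begin{equation}\label{eq:white}
\sum_{|i|<m}\Big|\frac{\Cov(Z_{0,k},Z_{i,l})}{\sqrt{V_kV_l}}
-\mathbf 1_{\{i=0,\,k=l\}}\Big|\leq\epsilon(g),
\end{equation}
where negative lags are defined by stationarity.

We have $u_k/m\geq e^{g-L}/n=e^g\tau^{1/H}$, so $\tau^2\leq\epsilon(g)V_k$. The
noise affects only the terms $|i|\leq1$ and thus contributes $\epsilon(g)$. The
signal part of $Z_{i,k}$ corresponds, after rescaling, to the measure
$\nu=\delta_{u_k}-(1-u_k)\delta_0-u_k\delta_1$, for which $\int|A_\nu|\leq u_k$.
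By \eqref{eq:decay}, the terms $|i|\geq2$ contribute at most $C(u_ku_l)^{1-H}$.
For $|i|\leq1$ we may replace the normalised signal by
$u_k^{-H}(W^H_{i+u_k}-W^H_i)$, at a cost $\epsilon(g)$ in $L^2$. These increments
have variance $1$. Their covariance is $O((u_ku_l)^{1-H})$ for $|i|=1$. For $i=0$
and $t=u_l/u_k\leq e^{-g}$ it equals
$(1+t^{2H}-(1-t)^{2H})/(2t^H)\leq\epsilon(g)$. This proves \eqref{eq:white}.

Let $\xi_k=Q_k/V_k-1$. These variables are centred, and \eqref{eq:wick} and
\eqref{eq:white} give
\[
\big|m\Cov(\xi_k,\xi_l)-2\cdot\mathbf 1_{\{k=l\}}\big|\leq\epsilon(g).
\]
In particular $\|\xi_k\|_p\leq C_pm^{-1/2}$, so the event
$G=\{\max_k|\xi_k|\leq1/2\}$ has the stated probability. On $G$, by
\eqref{eq:kappa2},
\[
|\zeta_k-\xi_k/2|\leq\xi_k^2+\epsilon(g)|\widetilde H-H|.
\]
As $L>0$, we have $N=n\geq m$, and the right side has $L^4$ norm at most
$C/m+C_\eta\epsilon(g)m^{-1/2}$. Finally, $\frac12\sum_k\alpha_k\xi_k$ is a
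centred Gaussian quadratic form with variance at most
$(1+K\epsilon(g))|\alpha|^2/(2m)$. Both bounds follow by taking first $g$ and
then $n$ large.\qed

\section{Proof of Theorem \ref{thm:info}}

\subsection{Outline of the proof}

We bound the Fisher information by the expectation of a function of the sampling
times alone, and we then bound this function over all of $[0,1]^n$.

Write $f=f_\theta$, $\omega(\lambda)=\log|\lambda|$ and $a=-2(\omega-\log R)$, so
that $f_{\theta(s)}=e^{sa}f$. Below, $\phi$ denotes a real even function bounded
by a polynomial in $|\omega|$, and also the operator of multiplication by this
function. Given times $t_1,\dots,t_n$, let $\mathbf e(\lambda)$ be the column
vector $(e^{\ii t_j\lambda}-1)_{j\leq n}$, and define the real symmetric matrices
\[
\Sigma[\phi]=\int_\R\phi\,\mathbf e\,\mathbf e^*f\,d\lambda,\qquad
\Gamma=\Sigma[1]+\tau^2\mathrm{Id}.
\]
Let $F:\mathbb C^n\to L^2(\R)$ be the map $Fb=\sqrt f\,\mathbf e^*b$, so that
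$\Sigma[\phi]=F^*\phi F$. Its range $\mathcal V$ has dimension at most $n$, and
$\phi\mathcal V\subset L^2(\R)$. Let $\Pi$ be the orthogonal projection onto
$\mathcal V$, and put
\[
P=F\Gamma^{-1}F^*=F(F^*F+\tau^2\mathrm{Id})^{-1}F^*.
\]
Then $0\leq P\leq\Pi$. The diagonals of the kernels of $P$ and $\Pi$ define
measures
\[
\mu(d\lambda)=P(\lambda,\lambda)\,d\lambda
=f\,\mathbf e^*\Gamma^{-1}\mathbf e\,d\lambda,\qquad
\mu^0(d\lambda)=\Pi(\lambda,\lambda)\,d\lambda,
\]
which satisfy $\mu\leq\mu^0$ and $\mu^0(\R)\leq n$. With $\|\cdot\|_\HS$ the
Hilbert--Schmidt norm, set
\begin{align*}
J(\phi)&=\Tr\big(\Gamma^{-1}\Sigma[\phi^2]\big)
-\tfrac12\Tr\big((\Gamma^{-1}\Sigma[\phi])^2\big)\\
&=\|\phi P^{1/2}\|_\HS^2-\tfrac12\|P^{1/2}\phi P^{1/2}\|_\HS^2.
\end{align*}
This is a quadratic form with $0\leq J(\phi)\leq\int\phi^2d\mu$. In particular
$\sqrt J$ is a seminorm.

\begin{lemma}\label{lem:fisher}
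For every sequential design and every $R$, we have
$I(\theta,R)\leq\E_\theta[J(a)]$, where $J$ is evaluated at the random sampling
times.
\end{lemma}

The next lemma shows that, whatever the times, $\mu$ lives essentially on the
frequencies between $N$ and $Ne^L$.

\begin{lemma}\label{lem:band}
Let $d(\lambda)$ be the distance from $\omega(\lambda)$ to the interval
$[\log N,\log N+L]$. For all $t_1,\dots,t_n\in[0,1]$,
\[
\int(1+d(\lambda)^2)\,\mu(d\lambda)\leq CN.
\]
\end{lemma}

These two lemmas already give the order of $I(\theta,R)$, but with the constant
$1$ in place of $1/2$. The sharp constant comes from the fact that $\omega$
almost commutes with $\Pi$. Note the identity
\begin{equation}\label{eq:comm}
\iint(\phi(\lambda)-\phi(\lambda'))^2|\Pi(\lambda,\lambda')|^2
\,d\lambda\,d\lambda'=2\|(1-\Pi)\phi\Pi\|_\HS^2,
\end{equation}
in which both sides equal $2\|\phi\Pi\|_\HS^2-2\|\Pi\phi\Pi\|_\HS^2$.

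\begin{lemma}\label{lem:comm}
For all $n$ and all $t_1,\dots,t_n\in[0,1]$, the operator $(1-\Pi)\omega\Pi$ has
norm at most $C$. Consequently, since its rank is at most $n$,
\[
\iint(\omega(\lambda)-\omega(\lambda'))^2|\Pi(\lambda,\lambda')|^2
\,d\lambda\,d\lambda'\leq Cn.
\]
\end{lemma}

\subsection{Completion of the proof}

Fix the times and let $a_0=\max(-L,\min(a,L))$. The assumption on $R$ gives
$|a-a_0|\leq2d+2$, so $J(a-a_0)\leq CN$ by Lemma \ref{lem:band}. If $L=0$, then
$a_0=0$ and $J(a)\leq CN$.

Suppose that $L>0$, so that $N=n$. Since $a_0$ is a $2$-Lipschitz function of
$\omega$, Lemma \ref{lem:comm} and \eqref{eq:comm} give
$\|(1-\Pi)a_0\Pi\|_\HS^2\leq Cn$. Let $B=\Pi a_0\Pi$. Then
\[
\|a_0P^{1/2}\|_\HS^2=\|BP^{1/2}\|_\HS^2+\|(1-\Pi)a_0P^{1/2}\|_\HS^2
\leq\|BP^{1/2}\|_\HS^2+Cn.
\]
Choose an orthonormal basis of $\mathcal V$ in which $P$ is diagonal, with
eigenvalues $p_j\in[0,1]$. We obtain
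\[
2J(a_0)\leq\sum_{j,k}|B_{jk}|^2(p_j+p_k-p_jp_k)+Cn
\leq\|B\|_\HS^2+Cn\leq nL^2+Cn,
\]
because $B$ has rank at most $n$ and norm at most $L$. By the triangle inequality,
$\sqrt{2J(a)}\leq\sqrt n\,(L+C)$. These bounds hold for all times, and
Lemma \ref{lem:fisher} concludes the proof.\qed

\subsection{Proof of Lemma \ref{lem:fisher}}\label{sec:fisher}

We condition on $U$, whose law does not depend on $\theta$. Given $W^H$, the
vector $X$ has density $\prod_i\varphi_\tau(x_i-\sigma W^H_{t_i})$, where
$\varphi_\tau$ is the $\mathcal N(0,\tau^2)$ density and
$t_i=t_i(U,x_1,\dots,x_{i-1})$. For fixed $x$ these times are not random.
Integrating out $W^H$ therefore gives the density
\begin{equation}\label{eq:lik}
p(x)=(2\pi)^{-n/2}(\det\Gamma)^{-1/2}\exp\big(-\tfrac12x^\top\Gamma^{-1}x\big),
\end{equation}
in which $\Gamma$ depends on $x$ through the times. Expression \eqref{eq:lik}
integrates to $1$ whichever spectral density is used to form $\Gamma$. Indeed, it
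is a product of Gaussian densities in $x_i$ whose means and variances depend only
on $x_1,\dots,x_{i-1}$.

We use two families of spectral densities: $e^{sa}f$ for small $|s|$, and
$(1+sa^2)f$ for small $s\geq0$. For both, with $n$ and $\tau$ fixed, the matrices
$\Gamma$, $\Gamma^{-1}$, $\partial_s\Gamma$ and $\partial_s^2\Gamma$ are bounded
uniformly in $s$ and in the times. Hence $p$ is smooth in $s$, and its first two
derivatives are dominated by a polynomial times a Gaussian density. We may thus
differentiate under the integral sign.

Differentiating $\int p=1$ at $s=0$ in the second family gives
\begin{equation}\label{eq:score}
\E\big[X^\top\Gamma^{-1}\Sigma[a^2]\Gamma^{-1}X\big]
=\E\big[\Tr(\Gamma^{-1}\Sigma[a^2])\big].
\end{equation}
In the first family, $\partial_s\Gamma=\Sigma[a]$ and
$\partial_s^2\Gamma=\Sigma[a^2]$ at $s=0$. The formula
$I=-\E[\partial_s^2\log p]$ becomes
\begin{align*}
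2I(\theta,R)&=\E\Big[\Tr(\Gamma^{-1}\Sigma[a^2])
-\Tr\big((\Gamma^{-1}\Sigma[a])^2\big)\Big]\\
&\quad+\E\Big[X^\top\Gamma^{-1}\big(2\Sigma[a]\Gamma^{-1}\Sigma[a]
-\Sigma[a^2]\big)\Gamma^{-1}X\Big].
\end{align*}
The matrix
$\left(\begin{smallmatrix}\Gamma&\Sigma[a]\\ \Sigma[a]&\Sigma[a^2]\end{smallmatrix}\right)$
is a Gram matrix plus a nonnegative diagonal matrix. Its Schur complement is
therefore nonnegative, that is, $\Sigma[a]\Gamma^{-1}\Sigma[a]\leq\Sigma[a^2]$.
So the last expectation is at most the left side of \eqref{eq:score}, and the
lemma follows.\qed

\subsection{Proof of Lemma \ref{lem:band}}

Let $\chi(t)=\int e^{\ii t\xi}k(\xi)\,d\xi$ be a smooth compactly supported
function equal to $1$ on $[0,1]$, and put
$k_\lambda(\xi)=k(\xi-\lambda)-k(\xi)$. Then $\int k_\lambda=0$ and
$\int e^{\ii t\xi}k_\lambda(\xi)\,d\xi=e^{\ii t\lambda}-1$ for $t\in[0,1]$. Hence
$\mathbf e(\lambda)=\int\mathbf e(\xi)k_\lambda(\xi)\,d\xi$. By the
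Cauchy--Schwarz inequality and $\Gamma\geq\Sigma[1]$,
\[
\mathbf e(\lambda)^*\Gamma^{-1}\mathbf e(\lambda)
=\sup_{b\neq0}\frac{|b^*\mathbf e(\lambda)|^2}{b^*\Gamma b}
\leq\int\frac{|k_\lambda(\xi)|^2}{f(\xi)}\,d\xi.
\]
As $k$ is a Schwartz function, the right side is at most $C\lambda^2$ for
$|\lambda|\leq1$ and at most $C|\lambda|^{1+2H}$ for $|\lambda|\geq1$. The left
side is also at most $4n/\tau^2$. Thus
\[
P(\lambda,\lambda)\leq C
\begin{cases}
|\lambda|^{1-2H},&|\lambda|\leq1,\\
\min\{1,\ n\tau^{-2}|\lambda|^{-1-2H}\},&|\lambda|\geq1.
\end{cases}
\]
The frequencies $|\lambda|\leq N$ contribute at most
\[
C(1+\log^2N)+C\int_1^N\big(1+\log^2(N/\lambda)\big)\,d\lambda\leq CN.
\]
The frequencies $|\lambda|\geq Ne^L$ contribute at most
$Cn\tau^{-2}(Ne^L)^{-2H}$, which equals $CN$ in both cases of \eqref{eq:NL}. The
remaining range is empty unless $L>0$. There $d=0$, and the mass of $\mu$ is at
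most $n=N$.\qed

\subsection{Proof of Lemma \ref{lem:comm}}

Let $\mathcal H$ be the span of the functions $\mathbf 1_{[0,t_j]}$, and let
$\mathcal E$ be the orthogonal projection of $L^2(\R)$ onto $\mathcal H$. It
replaces a function by its mean on each bounded component of
$\R\setminus\{0,t_1,\dots,t_n\}$, and by $0$ on the two unbounded components. Fix
$r$ with $\max_\pm|\frac12-H_\pm|<r<\frac12$. For an interval $D$ write
\[
[u]_D^2=\iint_{D\times D}\frac{|u(s)-u(t)|^2}{|s-t|^{1+2r}}\,ds\,dt.
\]
If $\hat u$ is the unitary Fourier transform of $u$, then $[u]_\R$ is a constant
multiple of the $L^2$ norm of $|\lambda|^r\hat u$.

\smallskip\noindent
\emph{Step 1: $[\mathcal Eu]_\R\leq C[u]_\R$ for $u\in L^2(\R)$, uniformly in the
times.} Since $r<1/2$, the fractional Hardy inequality
\cite[Chapter 1, Theorem 11.2]{LM72} holds. After rescaling, it states that for
every bounded interval $D$,
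\[
\int_D\frac{|u(t)|^2}{\dist(t,\partial D)^{2r}}\,dt
\leq C\Big(|D|^{-2r}\int_D|u|^2+[u]_D^2\Big).
\]
If $u$ has mean zero on $D$, then $|D|^{-2r}\int_D|u|^2\leq[u]_D^2$, so the first
term on the right can be dropped. Letting $|D|\to\infty$ with one endpoint fixed
gives the inequality without that term on a half-line, for every $u\in L^2(\R)$.

Now let $u'=u-\mathcal Eu$, and let $D$ run over the components above. On each
of them $[u']_D=[u]_D$, and one of the two forms of Hardy's inequality applies to
$u'$. For $s,t$ in different components we use
$|u'(s)-u'(t)|^2\leq2|u'(s)|^2+2|u'(t)|^2$. This gives
\[
[u']_\R^2\leq\sum_D[u]_D^2
+\frac4r\sum_D\int_D\frac{|u'(t)|^2}{\dist(t,\partial D)^{2r}}\,dt
\leq C\sum_D[u]_D^2\leq C[u]_\R^2.
\]

\smallskip\noindent
\emph{Step 2: an analytic family of projections.} Let $(h_j)$ be an orthonormal
basis of $\mathcal H$. For complex $z$ with $|\operatorname{Re}z|<1/2$, let $E_z$
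be the operator on $L^2(\R)$ with kernel
\[
\sum_j|\lambda|^z\,\hat h_j(\lambda)\,
\overline{\hat h_j(\lambda')}\,|\lambda'|^{-z}.
\]
It is a projection, in general not orthogonal, onto
$|\lambda|^z\widehat{\mathcal H}$. Each $(1+|\lambda|)\hat h_j$ is bounded, so
$z\mapsto E_z$ is holomorphic, and it is bounded on the strip
$|\operatorname{Re}z|\leq r$. Its norm depends only on $\operatorname{Re}z$.
Step 1 gives $\|E_r\|\leq C$, and $E_{-r}=E_r^*$. By the three lines theorem,
$\|E_z\|\leq C$ on the whole strip, with $C$ independent of the times. Cauchy's
formula then gives $\|\partial_zE_z\|\leq C$ at the point $z=\frac12-H$.

At this point $z$, take $v$ in the range of $E_z$. Differentiating the kernel
yields
\[
(\partial_zE_z)v=\omega v-E_z(\omega v).
\]
Hence $\omega v$ is within distance $C\|v\|$ of the range of $E_z$. Finally, the
Fourier transform of $\mathbf 1_{[0,t]}$ is a constant multiple of
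$(e^{-\ii t\lambda}-1)/\lambda$, so $\mathcal V$ is the image of this range under
multiplication by $\operatorname{sign}(\lambda)$. That multiplication is unitary
and commutes with $\omega$. Therefore
$\dist(\omega v,\mathcal V)\leq C\|v\|$ for all $v\in\mathcal V$, as claimed.\qed

\section{Proof of Theorem \ref{thm:fixlower}}\label{sec:fixlower}

\subsection{Outline of the proof}

We keep the notation of the previous section. The measure $\mu^0$ does not depend
on $\sigma$ or $\tau$, and we write it $\mu_H^0$. It describes how the design
distributes its $n$ points among frequencies. The next lemma shows that this
distribution hardly depends on $H$. An averaging argument then produces a value
of $H$ for which the design is poorly placed.

\begin{lemma}\label{lem:transport}
Let $\phi$ be a bounded $1$-Lipschitz function of $\omega$. For all times and all
$H,H'\in[H_-,H_+]$,
\[
\Big|\int\phi\,d\mu_H^0-\int\phi\,d\mu_{H'}^0\Big|\leq Cn.
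\]
\end{lemma}

\begin{proof}
Discarding repeated times and the time $0$ does not change $\mathcal V$ and makes
$\Sigma[1]$ invertible. Then $\int\phi\,d\mu^0_H=\Tr(\Sigma[1]^{-1}\Sigma[\phi])$,
and the factor $\sigma^2c_H$ cancels from this expression. Therefore
\begin{align*}
\partial_H\int\phi\,d\mu_H^0
&=-2\Tr\big(\Sigma[1]^{-1}\Sigma[\phi\omega]\big)
+2\Tr\big(\Sigma[1]^{-1}\Sigma[\omega]\Sigma[1]^{-1}\Sigma[\phi]\big)\\
&=-\iint(\phi(\lambda)-\phi(\lambda'))(\omega(\lambda)-\omega(\lambda'))\,
|\Pi(\lambda,\lambda')|^2\,d\lambda\,d\lambda'.
\end{align*}
By Lemma \ref{lem:comm}, this is at most $Cn$ in absolute value.
\end{proof}

\subsection{Completion of the proof}

Consider a fixed design. We use the curves \eqref{eq:curve} with $R=n$, so that
$a=-2x$ with $x=\omega-\log n$. Given $U$, the observations are Gaussian with
covariance $\Gamma$. Hence
\begin{equation}\label{eq:fixinfo}
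I(\theta,n)=\tfrac12\,\E\,\|P^{1/2}aP^{1/2}\|_\HS^2\leq2\,\E\int x^2\,d\mu,
\end{equation}
where the expectation is over $U$ only.

\smallskip\noindent
\emph{Step 1: a bound common to all $H$.} Let $\Phi(y)=y^2$ on $[0,1]$, let $\Phi$
decrease linearly from $1$ to $0$ on $[1,1+\eta]$, and let $\Phi=0$ elsewhere. For
$y>0$ define
\[
\Psi(y)=\frac2n\,\E\int\Phi(x/y)\,d\mu^0_{H_-}.
\]
This function does not depend on $\theta$. Since $\mu^0_{H_-}(\R)\leq n$,
Fubini's theorem gives
\begin{equation}\label{eq:budget}
\int_0^\infty\Psi(y)\,\frac{dy}y\leq2\int_0^\infty\Phi(y)\,\frac{dy}y\leq1+\eta.
\end{equation}

Suppose that $L=L_n(H)\geq1$. The function $d$ of Lemma \ref{lem:band} is then the
distance from $x$ to $[0,L]$. By considering the cases $x<0$, $0\leq x\leq L$ and
$x>L$, we find
\[
x^2\leq L^2\Phi(x/L)+(2+\eta^{-1})Ld+d^2.
\]
Insert this in \eqref{eq:fixinfo}. Lemma \ref{lem:band} bounds the contribution
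of the last two terms by $C_\eta nL$. For the first term we use $\mu\leq\mu_H^0$
and Lemma \ref{lem:transport}, noting that $\Phi(x/L)$ is a
$C_\eta/L$-Lipschitz function of $\omega$. This yields
\[
I(\theta,n)\leq nL^2\big(\Psi(L)+C_\eta/L\big).
\]
Moreover $|\partial_y\Phi(x/y)|\leq C_\eta/y$ almost everywhere. Hence there is
$D_\eta\geq1$ such that
\begin{equation}\label{eq:common}
I(\theta,n)\leq nL^2\big(\Psi(y)+D_\eta/y\big)
\qquad\text{whenever }y\geq2\text{ and }|L-y|\leq1.
\end{equation}

\smallskip\noindent
\emph{Step 2: choice of the parameter.} We may assume that
$\rho_n>4D_\eta/\eta$, since otherwise the theorem is trivial. Put
\[
A=\eta^{-1}D_\eta\,(1+L_n(H_+)),\qquad A'=L_n(H_-)-1,\qquad\Lambda=\log(A'/A).
\]
Then $A'\geq2A$ and $\log\rho_n-C_\eta\leq\Lambda\leq C\log n$. By
\eqref{eq:budget}, the integral of $\Psi(y)+D_\eta/y$ over $[A,A']$ with respect
to $dy/y$ is at most $1+2\eta$. So there is $L_0\in[A,A']$ with
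\[
\Psi(L_0)+D_\eta/L_0\leq(1+2\eta)/\Lambda.
\]
Choose $H_0$ with $L_n(H_0)=L_0$, and let $\sigma_0=(\sigma_-+\sigma_+)/2$.

\smallskip\noindent
\emph{Step 3: conclusion.} Consider the arc $|s|\leq h$ of the curve through
$(H_0,\sigma_0)$, with $h$ as in \eqref{eq:h}. All the following estimates are
uniform in the design. Since $|L_n(H_\pm)-L_0|\geq1$, \eqref{eq:lip} gives
$|H_\pm-H_0|\geq c/(L_0+\log n)>h$ for $n$ large. Also $h\log n\to0$. The arc
therefore lies in $\Theta$, and $L=L_0+o(1)$ along it. Finally
$h^{-2}=n^{1/5}(1+L_0)^2=o(nL_0^2/\Lambda)$. By \eqref{eq:vt} and
\eqref{eq:common}, every estimator satisfies
\[
\sup_{\theta\in\Theta}v_n(H)^{-2}\,\E_\theta[(\widehat H-H)^2]
\geq\frac{(1-o(1))\Lambda}{1+2\eta}\geq(1-2\eta)\log\rho_n-C_\eta
\]
for $n$ large.\qed

\end{document}
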